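# An Explicit Lower Bound for Disjunctions of 0-1 Integer Programs

Claude

*Autonomous unpublished manuscript*

### Abstract

A 0-1 integer program is a conjunction of linear inequalities in Boolean variables. Such programs generalize CNF formulas, and several satisfiability algorithms for CNFs have counterparts for them. We prove a counterpart of the classical lower bounds for disjunctions of CNFs. Any disjunction of 0-1 integer programs (that is, any OR∘AND∘THR circuit) that computes Inner Product modulo 2 has size $2^{n^{\Omega(1)}}$. The coefficients may be arbitrary real numbers. As far as we know, no superpolynomial lower bound for these circuits was known for a function in NP, even with polynomially bounded coefficients.

The bound follows from a structure theorem. For a small absolute constant $c>0$, consider a program with at most $2^{n^c}$ inequalities and at least $2^{n-n^c}$ solutions. We show that on some subcube of dimension $s\ge n^c$, the program accepts 99% of the solutions of a system of linear equations that has at least $2^{s-\sqrt s}$ solutions there.

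**Keywords and phrases** 0-1 Integer Programming, threshold circuits, depth-three lower bounds, intersections of halfspaces

## 1 Disjunctions of 0-1 integer programs

A *0-1 integer program* is a system of $m$ inequalities $a\cdot x\le b$ in variables $x\in\{0,1\}^n$. A disjunction of such programs is an OR∘AND∘THR circuit. Its *size* is its number of gates, where literals count as threshold gates.

For CNFs, satisfiability algorithms and lower bounds have a common origin. The switching lemma [8, 9] and the satisfiability coding lemma [21] describe the solution set of a CNF. Each gives both an algorithm and a lower bound for disjunctions of CNFs.

For integer programs, progress has been mostly on the algorithmic side. Improving on Williams [24], Kush and Srinivasan [14] used an MA communication protocol for a single inequality to decide feasibility in time $2^{n-n/O(\log n)}$ when the program has polynomial size. Chan's reduction from dominance to Orthogonal Vectors [3] also gives this bound. Such algorithms yield circuit lower bounds for languages in NEXP and NQP [24, 19], but not for functions in NP.

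The arguments for CNFs do not carry over. The program $\sum_j x_j=n/2$ has $\Omega(2^n/\sqrt n)$ solutions, all of them isolated, and parity is a disjunction of $O(n)$ such programs. Nor is it enough to know that each inequality has a cheap protocol. A lower bound that used only this fact would apply to the communication class $\Sigma_2$ of [2], for which we know of no such bound.

Let $\mathrm{IP}_n(u,v)=\sum_{i\le n}u_iv_i \bmod 2$. Throughout, $c=10^{-7}$. We have not tried to optimize this constant.

▶ **Theorem 1** (Main theorem). *For large $n$, every* OR∘AND∘THR *or* AND∘OR∘THR *circuit for $\mathrm{IP}_n$, with arbitrary real weights, has size at least $2^{n^{c/3}}$.*

A small CNF with many solutions accepts a large subcube. The next theorem says that a similar statement holds for integer programs, once we allow a few equations.

▶ **Theorem 2** (Structure theorem). *For large $n$ there is an even integer $s\ge n^c$ with the following property. Let $P\subseteq\{0,1\}^n$ be the solution set of at most $2^{n^c}$ linear inequalities with real coefficients, and suppose that $|P|\ge 2^{n-n^c}$. Then there are a subcube of dimension $s$ and a system of at most $\sqrt s$ linear equations with integer coefficients such that*

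- *the system has at least $2^{s-\sqrt s}$ solutions in the subcube, and*
- *at least 99% of these solutions lie in $P$.*

Enumerating auxiliary variables turns a program into a disjunction of programs, so Theorem 1 has the following consequence.

▶ **Corollary 3.** *If $\mathrm{IP}_n^{-1}(1)$ is the projection of the solution set of a 0-1 integer program with $m$ inequalities and $k$ auxiliary Boolean variables, then $k+\log m\ge n^{\Omega(1)}$.*

### 1.1 Techniques.

Fix a point $y$ and consider the solutions obtained by flipping $L$ random coordinates of $y$, where $L$ is a small power of $n$. Their average satisfies all the inequalities, by convexity, and it is close to the Boolean point $y$. We would like to round this average to many Boolean solutions by flipping a few coordinates of $y$.

For typical $y$, random flips are about equally likely to raise or lower the left side of each inequality. So rounding is harmless in the directions in which the nearby solutions are spread out. In the remaining *thin* directions, the rounded point must match the average closely. Because the solutions are numerous, there are only a few independent thin directions. They give the equations of Theorem 2.

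Matching the average may be impossible for arithmetic reasons. For instance, an integer linear form might take the values 0 and 1 equally often. In that case we fix the value of the form, as in Lenstra's algorithm [15]. This discards solutions, but the Littlewood–Offord inequality shows that it can happen only a few times.

Each of these steps can create new thin directions. We therefore choose, once, a family of solutions that maximizes a potential function. The potential rewards density, fixed integer forms and thin directions. We then show that every obstruction to rounding would increase it.

### 1.2 Related work.

Lower bounds for a single program without auxiliary variables are due to Jeroslow [11] and to Kaibel and Weltge [12]. Lower bounds for constant-depth circuits with few threshold gates appear in [7]. Kane [13] bounds the sensitivity of intersections of halfspaces, and O'Donnell, Servedio and Tan [20] construct pseudorandom generators for them. These last two results depend polynomially on the inverse of the error, whereas we must treat solution sets of exponentially small density.

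Several of our tools are known. Passing to a densest link is the basic step in the theory of spread families [1]. Lemma 14 is a planted second moment argument in the style of [10, 17]. Lemma 4 is a form of Esseen's inequality [6], and Lemma 5 is a form of the outlier removal of Dunagan and Vempala [5]. The use of nearly integral multiples of a vector follows Rudelson and Vershynin [22]. Lemma 6 combines the greedy argument of inverse Littlewood–Offord theory [23] with Muroga's weight bound [18]; see [4] for other low-weight approximations.

## 2 Preliminaries

### 2.1 Parameters and notation

Let $D$ be the largest even integer for which the numbers
$$T=D^3,\qquad N=T^9,\qquad R=N^4,\qquad s=R^{250},\qquad L=s^4$$
satisfy $L^{10}\le n$. Thus $R=L^{0.001}$, $\log n=O(\log D)$ and $n^c\log n=o(D)$. All estimates assume that $n$ is large.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e(x)=e^{2\pi i x}$. For $u\in\mathbb R^n$ and $S\subseteq[n]$, put
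$$\|u\|_S^2=\frac1n\sum_{j\in S}u_j^2 .$$

### 2.2 Tail bounds and small balls

Besides the inequalities of Hoeffding and McDiarmid, we use the following standard facts.

- (Bernstein) A sum of independent variables, each at most $M$ in absolute value and with total variance $V$, deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(2V+2Mx))$.
- A binomial variable with mean at most $x/6$ exceeds $x$ with probability at most $2^{-x}$.
- ([16]) The average of $b$ independent copies of a nonnegative variable $W$ of mean 1 is below $1-\delta$ with probability at most $\exp(-b\delta^2/(2\,\mathbb E W^2))$.

▶ **Lemma 4.** *Let $Z_1,\dots,Z_\ell$ be independent copies of a random vector $Z\in\mathbb R^d$ with $\mathrm{Cov}(Z)\succeq I$ and $\|Z\|_1\le\tau$. Then for every $z$,*
$$\Pr\Big[\big\|\textstyle\sum_l Z_l-z\big\|_\infty\le\tau\Big]\le(4\tau/\sqrt\ell)^d .$$

**Proof.** Let $\xi\in\mathbb R^d$ have independent coordinates, each with density $\tau(1-\tau|x|)_+$. Its characteristic function is nonnegative, and is at least $0.9^d$ on $[-\tau,\tau]^d$.

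For $\xi$ in the support we have $|\xi\cdot(Z_1-Z_2)|\le2$, and $\cos x\le1-x^2/3$ on $[-2,2]$. Hence $|\mathbb E_Z e^{i\xi\cdot Z}|^2\le1-\frac23\|\xi\|^2$. The probability is therefore at most
$$0.9^{-d}\tau^d\int e^{-\ell\|\xi\|^2/3}\,d\xi\le(4\tau/\sqrt\ell)^d. \qquad ◀$$

### 2.3 Outlier removal

A subspace of $\mathbb R^n$ is *regular on* $J\subseteq[n]$ if each of its vectors satisfies $\max_{j\in J}|u_j|\le\sqrt R\,\|u\|_J$.

▶ **Lemma 5.** *Let $U$ be spanned by at most $N+1$ integer vectors with entries of absolute value at most $8^D$. Every $J\subseteq[n]$ has a subset $O$ of size at most $n/N$ such that $U$ is regular on $J\setminus O$.*

**Proof.** Among the spanning vectors, choose a basis for the restriction of $U$ to $J$. Let $v_j$ be the $j$th column of this basis, and let $M=\sum_{j\in J}v_jv_j^\top$. Then $\det M$ is a positive integer that is at most $e^{5D(N+1)}$.

If $U$ is not regular on $J$, some $j\in J$ has $v_j^\top M^{-1}v_j>R/n$. Removing this $j$ multiplies $\det M$ by less than $1-R/n$. So after at most $1+5D(N+1)n/R$ removals, either $U$ is regular or the rank has dropped. The rank can drop at most $N+1$ times, and $R=N^4$. ◀

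## 3 A low-weight inner approximation of any threshold function

▶ **Lemma 6.** *Let $H=\{x\in\{0,1\}^n:a\cdot x\le b\}$ and let $q\ge1$ be an integer. There is a set $H'\subseteq H$ with $|H\setminus H'|\le2^{n-q}$ that is defined by one inequality with integer coefficients of absolute value $(qn)^{O(q)}$.*

**Proof.** We may assume that $|H|>2^{n-q}$. After increasing $b$ slightly, we may also assume that the slack $b-a\cdot x$ is positive on $H$. Let $\tau>0$ be the least number such that more than $2^{n-q}$ points of $H$ have slack at most $\tau$.

Choose a maximal $S\subseteq[n]$ such that the subset sums of $(a_i)_{i\in S}$ are pairwise more than $\tau$ apart. For each setting of the other variables, at most one setting of $S$ gives slack in $(0,\tau]$. Hence $|S|<q$. By maximality, each $a_j$ is a $\{0,\pm1\}$-combination of $(a_i)_{i\in S}$ plus an error in $[-\tau,\tau]$.

Round each error up to a multiple of $\tau/n$, and call the resulting vector $\tilde a$. Then $a\cdot x\le\tilde a\cdot x\le a\cdot x+\tau$. So $H'=\{x:\tilde a\cdot x\le b\}$ lies in $H$ and contains every point of slack at least $\tau$. This gives $|H\setminus H'|\le 2^{n-q}$.

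The function $\tilde a\cdot x-b$ is a real combination of at most $q+1$ integer affine forms $p_i(x)$, each bounded by $n^2$ on the cube. Hence the linear system
$$\textstyle\sum_i \gamma_ip_i(x)\le0\ \ (x\in H'),\qquad \sum_i \gamma_ip_i(x)\ge1\ \ (x\notin H')$$
has a real solution $\gamma$. Take a basic solution and clear its denominator. By Cramer's rule, this gives an integer solution with entries at most $(q+1)!\,n^{2(q+1)}$ in absolute value. ◀

Apply the lemma to every inequality in Theorem 2, with $q=\lceil 2n^c\rceil+1$. This replaces $P$ by a subset of at least half its size. So in Sections 4 and 5 we assume that

> $P$ is defined by at most $2^D$ inequalities with integer coefficients of absolute value at most $2^D$, and $|P|\ge e^{-D/2}2^n$.

The left sides $a$ of these inequalities are called *constraint vectors*.

## 4 An extremal family of solutions

### 4.1 Frames

A *frame* is a triple $(J,E,A)$. Here $J\subseteq[n]$, $E$ is a list of integer vectors, and $A$ is a matrix whose rows are positive multiples of constraint vectors. The *row space* of the frame is the span of $E$ and the rows of $A$. We require it to be regular on $J$.

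The list $E$ will hold the fixed integer forms, and $A$ will hold the thin directions. We write $r$ for the rank of $E$ on $J$ and $t$ for the number of rows of $A$.

Define $t\times t$ symmetric matrices $\Gamma_S$ by $\lambda^\top\Gamma_S\lambda=(L/T^3)\|A^\top\lambda\|_S^2$, and put
$$\Phi(J,A)=\min_{O\subseteq J}\Big[\ln\det(I+\Gamma_{J\setminus O})+T^3|O|/n\Big].$$
Directly from the definition, for $O\subseteq J$,
$$\Phi(J\setminus O,A)\ge\Phi(J,A)-T^3|O|/n. \tag{1}$$
By the Schur complement formula, appending a row $z$ to $A$ multiplies $\det(I+\Gamma_S)$ by $1+\rho_S(z)$, where
$$\rho_S(z)=\min_\lambda\Big[\|\lambda\|^2+(L/T^3)\|z-A^\top\lambda\|_S^2\Big]. \tag{2}$$

We attach the following objects to a frame, making all choices once and for all.

- A *rounding* is a vector obtained by rounding each entry of $A^\top\xi$ to the nearest integer, for some $\xi$ with $\|\xi\|\le T^{11}$.
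- For a constraint vector or rounding $z$, let $O(z)$ be the set given by Lemma 5 for $J$ and the span of $z$ and the row space.
- Let $O^*$ be a minimizer in the definition of $\Phi$. Let $O^+$ be the union of $O^*$ with the set given by Lemma 5 for $J\setminus O^*$ and the span of $E$.
- For a constraint vector $a$, let $\lambda_a$ attain $\rho_{J\setminus O(a)}(a)$. Put $u_a=a-A^\top\lambda_a$ and $\sigma_a=\max\{1,\rho_{J\setminus O(a)}(a)^{1/2}\}$. Let $\psi_a$ be the function that clips a real number to $[-2T^3\sigma_a,2T^3\sigma_a]$.

We use only the frames in the following tree. The root is $([n],\emptyset,\emptyset)$. The children of $(J,E,A)$ are:

(a) $(J\setminus O(z),E,A)$, for each constraint vector or rounding $z$;

(b) $(J\setminus O(w),E+w,A)$, for each rounding $w$;

(c) $(J\setminus O(a),E,A+4Ta/\sigma_a)$, for each constraint vector $a$;

(d) $(J\setminus O^+,E,\emptyset)$ and $(J,E,\emptyset)$.

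Here $+$ means appending a vector. We omit children with $|J|<n/2$, with $t>T$, or at depth more than $N$.

Rows of $A$ have entries at most $4^D$ in absolute value, and roundings have entries at most $8^D$. So Lemma 5 applies wherever we have used it.

A rounding is determined by the position of $\xi$ relative to at most $2n8^D$ hyperplanes. Since $k$ hyperplanes in $\mathbb R^t$ give at most $(2k+1)^t$ sign patterns, each frame has at most $16^{DT}$ roundings. The tree therefore has at most $2^L$ frames. It depends only on the inequalities.

### 4.2 The base point

For $y^0\in\{0,1\}^n$, put $\chi_j=1-2y^0_j$. For a tuple $F=(j_1,\dots,j_\ell)$ of coordinates and $u\in\mathbb R^n$, write
$$u(F)=\sum_l\chi_{j_l}u_{j_l},\qquad u(F;S)=\sum_{l:\,j_l\in S}\chi_{j_l}u_{j_l}.$$
If the entries of $F$ are distinct, $y\oplus F$ denotes $y$ with these coordinates flipped. Then $u(F)=u\cdot(y^0\oplus F)-u\cdot y^0$. We define $A(F)\in\mathbb R^t$ row by row. The letter $\nu$ denotes the uniform measure on the relevant space $J^\ell$.

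▶ **Lemma 7.** *There is a point $y^0$ such that at least an $e^{-D}$ fraction of the tuples $F\in[n]^L$ have distinct entries and satisfy $y^0\oplus F\in P$, and such that every frame has the following properties.*

**(T1)** *Every $u$ in the row space satisfies $|\sum_{j\in J}\chi_ju_j|\le(n/L^2)\max_{j\in J}|u_j|$.*

**(T2)** *For every constraint vector $a$ and every $\ell\le L$, we have $|\mathbb E_{F\in J^\ell}\,\psi_a(u_a(F;O(a)))|\le T^3\sigma_a/L$.*

**(T3)** *Let $\xi\in\mathbb R^t$ have density $T^{-9t}\exp(-\pi\|\xi\|^2/T^{18})$. With probability at least $1-e^{-L}$ over $\xi$, we have $|\mathbb E_{j\in J}\,\chi_j\sin(2\pi(A^\top\xi)_j)|\le L^{-2}$.*

**Proof.** Choose $y^0$ uniformly at random and fix a frame.

For (T1), take a Euclidean orthonormal basis of the row space restricted to $J$. Each basis vector has inner product at most $L$ with $\chi$ in absolute value, except with probability $2e^{-L^2/2}$. When this holds for all of them, the sum in (T1) is at most $L\sqrt{Nn}\max_{j\in J}|u_j|$, which suffices.

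The expectation in (T2) is an odd function of $\chi$, so it has mean zero. Changing one sign changes it by at most $8T^3\sigma_aL/n$. By McDiarmid's inequality, each instance of (T2) fails with probability at most $2e^{-n/(32L^4)}$.

For fixed $\xi$, the inequality in (T3) fails with probability at most $2e^{-n/(4L^4)}$, by Hoeffding's inequality. Markov's inequality then bounds the probability that (T3) fails by $e^L$ times this.

By a union bound, all the properties hold with probability at least $1-e^{-L}$. The expected fraction of tuples as in the statement is at least $e^{-D/2}/2$, so a suitable $y^0$ exists. ◀

Fix this $y^0$. By (T1) and regularity, for $u$ in the row space and uniform $j\in J$, the variance of $\chi_ju_j$ is at least $\|u\|_J^2/2$. Let $u_1,\dots,u_d$ in the row space be orthonormal for $\|\cdot\|_J$, so that $d\le N$. For $\ell\ge L/2$, $\tau\ge R$ and any $z_1,\dots,z_d$, Lemma 4 gives
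$$\nu\big(|u_i(F)-z_i|\le\tau\text{ for all }i\big)\le(8\tau/\sqrt L)^d. \tag{3}$$
In particular, these $d$ forms take prescribed values with probability at most $L^{-0.49d}$.

### 4.3 States and the potential

A *state* consists of a frame at some depth $g$ of the tree, a *centre* $y\in\{0,1\}^n$, an integer $\ell\in[L/2,L]$, and a nonempty set $X\subseteq J^\ell$. We require that:

- $X$ is *symmetric*, that is, closed under permuting positions;
- the entries of each $F\in X$ are distinct coordinates on which $y$ agrees with $y^0$, and $y\oplus F\in P$;
- $w(F)$ is constant on $X$ for each $w\in E$;
- each coordinate of $A(F)$ varies by at most 1 on $X$.

We write $\mu$ for the uniform measure on $X$. The *potential* of the state is
$$\Psi=\ln\nu(X)+0.41\,r\ln L+\frac{\Phi-t}{T^2}-20D\Big(\frac{n-|J|}{n}+\frac{L-\ell}{L}+\frac gN\Big).$$
There are finitely many states. Let $\Psi^*$ be the largest potential. Lemma 7 gives a state at the root with potential at least $-D$, so $\Psi^*\ge-D$. For $0\le\zeta\le0.01$, a state is *$\zeta$-optimal* if $\Psi\ge\Psi^*-\zeta$.

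▶ **Lemma 8.** *A $\zeta$-optimal state has $\nu(X)\ge e^{-7D}$, $\Phi\le22D^2$, $|J|\ge0.94n$, $\ell\ge0.94L$ and $g\le0.06N$. An optimal state has $t<T$.*

**Proof.** Let $\Delta=-\ln\nu(X)$. The forms in $E$ are constant on $X$, so (3) gives $\Delta\ge0.49\,r\ln L$.

Suppose that $\Gamma_J$ has $d$ eigenvalues that are at least $1/T$, with orthonormal eigenvectors $\lambda_i$. The vectors $A^\top\lambda_i$ are orthogonal on $J$ and satisfy $\|A^\top\lambda_i\|_J\ge T/\sqrt L$. Their values vary by at most $\sqrt T$ on $X$. Normalize them and apply (3) with $\tau=\sqrt{L/T}$. This gives $\nu(X)\le(8/\sqrt T)^d$, so $d\le\Delta$.

Every eigenvalue is at most $LT16^D$. Hence $\Phi\le\ln\det(I+\Gamma_J)\le3D\Delta+1$. Combining these bounds,
$$-D-1\le\Psi\le1-0.15\Delta-20D\Big(\frac{n-|J|}{n}+\frac{L-\ell}{L}+\frac gN\Big).$$
The first assertion follows.

In an optimal state, replacing the frame by its child $(J,E,\emptyset)$ cannot increase $\Psi$. So $t\le\Phi+20DT^2/N<T$. ◀

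Thus, in a $\zeta$-optimal state, the $\mu$-probability of any event is at most $e^{7D}$ times its $\nu$-probability.

For $G\in J^i$, the *link* of $G$ is $X_G=\{F\in J^{\ell-i}:(G,F)\in X\}$. If the link is nonempty and $\ell-i\ge L/2$, it forms a state with the same frame and with centre $y\oplus G$. Therefore a $\zeta$-optimal state satisfies
$$\nu(X_G)\le e^{\zeta+20Di/L}\,\nu(X). \tag{4}$$
For $i\le0.4L$ this follows by comparing potentials. For larger $i$ it follows from $\nu(X)\ge e^{-7D}$.

▶ **Lemma 9.** *In a $\zeta$-optimal state, every function $f:J\to[-1,1]$ with average $\bar f$ satisfies*
$$\Big|\mathbb E_\mu\sum_l f(j_l)\Big|\le2\sqrt{\zeta L}+40D+2L|\bar f|.$$

**Proof.** For $0<\gamma\le1/2$, write $1+\gamma f=(1-\gamma)+\gamma(1+f)$ and expand the product over all positions. All terms are nonnegative, so (4) and symmetry give
$$\mathbb E_\mu\prod_l(1+\gamma f(j_l))\le e^\zeta\big(1-\gamma+\gamma e^{20D/L}(1+\bar f)\big)^\ell\le\exp\big(\zeta+\gamma(40D+2L|\bar f|)\big).$$
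By Jensen's inequality and $\ln(1+x)\ge x-x^2$,
$$\mathbb E_\mu\sum_lf(j_l)\le\zeta/\gamma+\gamma L+40D+2L|\bar f|.$$
Take $\gamma=\sqrt{\zeta/L}$, or let $\gamma\to0$ if $\zeta=0$. Then repeat the argument for $-f$. ◀

### 4.4 Removing coordinates

Consider a $\zeta$-optimal state. Let $O$ be either a set $O(z)$, in which case we put $\beta=1/N$, or the set $O^+$, in which case we put $\beta=T^{-2}$. Since $|O^*|\le\Phi n/T^3$, we have $|O|\le\beta n$ in both cases.

The *pattern* of $F$ on $O$ records the positions whose entries lie in $O$, together with those entries. It is *short* if there are at most $12\beta L$ such positions. By the binomial tail bound, the other patterns have total $\nu$-probability at most $e^{-\sqrt L}$.

Let $X'\subseteq X$ be symmetric and let $p$ be a pattern. Let $X'_p$ consist of the remaining entries of the tuples in $X'$ with pattern $p$. This is a symmetric set of tuples over $J\setminus O$, and its density $\nu(X'_p)$ is the conditional probability of $X'$ given $p$. By averaging,
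$$\text{some short }p\text{ satisfies }\ \nu(X'_p)\ge\nu(X')-e^{-\sqrt L}. \tag{5}$$

Suppose that we pass to a child that removes $O$, restrict to a short pattern, and flip the entries of the pattern in the centre. We record the cost in potential, apart from changes in $\ln\nu(X)$ and $r$ and the effect of an appended row. By (1) and Lemma 8, it is at most
$$\varepsilon=2T^{-8}\ \text{ if }O=O(z),\qquad\varepsilon=1/T\ \text{ if }O=O^+. \tag{6}$$
Indeed, the last term of $\Psi$ drops by at most $280D\beta$. The third term drops by at most $T/N$ in the first case and by at most $\Phi/T^2$ in the second.

▶ **Lemma 10.** *In this situation, $E$ has the same rank on $J\setminus O$ as on $J$. The distributions of the pattern on $O$ under $\mu$ and under $\nu$ are within total variation distance $2\zeta+3\varepsilon$.*

**Proof.** Suppose that the rank drops by $d$. For a short pattern $p$ with $\mu(p)>0$, the set $X_p$ gives a state on a child of type (a) or (d). Comparing potentials,
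$$\frac{\mu(p)}{\nu(p)}=\frac{\nu(X_p)}{\nu(X)}\le e^{\zeta+\varepsilon}L^{0.41d}.$$

The span of $E$, restricted to $J$, contains a $d$-dimensional space of vectors supported on $O$. Their values are constant on $X$ and are determined by the pattern. By (3), the patterns that occur in $X$ have total $\nu$-probability at most $L^{-0.49d}$.

Short patterns have $\mu$-probability at least $1-e^{7D-\sqrt L}$. So $1/2\le2L^{-0.08d}$, which forces $d=0$. The displayed inequality now gives the bound on the distance. ◀

The next lemma says that a thin direction cannot be carried by a small set of coordinates.

▶ **Lemma 11.** *In a $\zeta$-optimal state, let $u$ lie in the row space, and suppose that $u(F)$ varies by at most $\sqrt L\,\|u\|_J/T$ on $X$. Then $\|u\|_{J\setminus O}\ge\|u\|_J/T$ for $O=O^*$ and for every $O=O(z)$.*

**Proof.** Suppose not, and normalize so that $\|u\|_J=1$. Under $\nu$, the sum $u(F;J\setminus O)$ has variance at most $2L/T^2$ and terms bounded by $\sqrt R$. By Bernstein's inequality, it is within $\sqrt L/D^2$ of its mean except with probability $2e^{-D^2/5}$.

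So $u(F;O)$ is within $2\sqrt L/D^2$ of a constant with $\mu$-probability $1-o(1)$. By Lemma 10, the same event has $\nu$-probability at least $0.9$. (For $O^*$, use the pattern on $O^+\supseteq O^*$.)

On the other hand, $\|u\|_O^2\ge1-T^{-2}$ and $|O|=o(|J|)$. By Cauchy–Schwarz, $2\chi_ju_j\mathbf 1_O(j)$ has variance at least 1. Lemma 4 then bounds the $\nu$-probability of the event by $O(D^{-2})$, a contradiction. ◀

## 5 Rounding the average solution

Fix an optimal state $(J,E,A,y,\ell,X)$, and let $h=\mathbb E_\mu A(F)$. We will find many short tuples $G$ with $A(G)\approx h$, and show that almost all of them give solutions $y\oplus G$.

We first rule out arithmetic obstructions.

▶ **Lemma 12.** *Let $\|\xi\|\le T^{11}$, let $w$ be the rounding of $A^\top\xi$, and suppose that $\delta=A^\top\xi-w$ satisfies $\|\delta\|_J\le L^{-0.1}$. Then $\xi\cdot h$ is within $L^{-0.05}$ of an integer.*

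**Proof.** Let $O=O(w)$. Note that $\xi\cdot A(F)$ varies by at most $T^{12}$ on $X$.

*Step 1: on $J\setminus O$, the vector $w$ agrees with some $w_0$ in the span of $E$.* By Bernstein's inequality, $\delta(F)$ is within $L^{0.405}$ of its $\nu$-mean, except with $\nu$-probability $2\exp(-L^{0.01}/5)$. So on at least half of $X$, the integer $w(F)=\xi\cdot A(F)-\delta(F)$ takes one of $3L^{0.405}$ values. Hence it is constant on a symmetric set $X'\subseteq X$ with $\nu(X')\ge\nu(X)/(6L^{0.405})$.

Apply (5) to $X'$ to obtain a state on the child of type (b). If the claim were false, then by Lemma 10 this child would have rank $r+1$. By (6), the potential would increase by at least
$$0.41\ln L-\ln(7L^{0.405})-2T^{-8}>0,$$
contrary to optimality.

*Step 2: the constant value $k$ of $w_0(F)$ on $X$ is an integer.* The vector $w_0$ is integral on $J\setminus O$, so $w_0(F;O)\equiv k\pmod 1$ on $X$. By Lemma 10, this congruence has $\nu$-probability at least $0.99$.

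Let $S_i$ be the contribution of the first $i$ positions to $w_0(F;O)$, taken modulo 1. Conditioning on the other positions shows that each $S_i$ takes some value $k_i$ with $\nu$-probability at least $0.99$. Also $S_{i+1}=S_i$ with probability at least $1-2/N$, so $k_{i+1}=k_i$. Since $k_0=0$ and $k_\ell\equiv k$, the claim follows.

*Step 3.* Let $u=A^\top\xi-w_0$. This vector lies in the row space and equals $\delta$ on $J\setminus O$. Its value $u(F)$ varies by at most $T^{12}$ on $X$. If $\|u\|_J>TL^{-0.1}$, Lemma 11 would give $\|\delta\|_{J\setminus O}>L^{-0.1}$, which is false. So regularity gives $\max_{j\in J}|u_j|\le\sqrt R\,TL^{-0.1}$.

Apply Lemma 9 with $\zeta=0$ to the normalized function $\chi_ju_j$, and use (T1). We obtain
$$|\xi\cdot h-k|=|\mathbb E_\mu u(F)|\le(40D+1)\sqrt R\,TL^{-0.1}\le L^{-0.05}. \qquad ◀$$

Let $\pi_0$ be the following distribution on $G\in(J\cup\{\bot\})^s$. The entries are independent, and each is $\bot$ with probability $1/2$ and is otherwise uniform in $J$. Entries equal to $\bot$ are ignored in $A(G)$, $X_G$ and $y\oplus G$. Put
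$$K(G)=\exp\big(-\pi T^{18}\|A(G)-h\|^2\big),\qquad Z=\mathbb E_{\pi_0}K,\qquad\pi_1(G)=\pi_0(G)K(G)/Z.$$

▶ **Lemma 13.** *We have $Z\ge e^{-T^2}/2$. Moreover, $\pi_1(G_I=H)\le3|J|^{-|I|}$ for every $I\subseteq[s]$ and every $H\in J^I$.*

**Proof.** Let $\xi$ be distributed as in (T3), so that $K(G)=\mathbb E_\xi\,\mathbf e(\xi\cdot(A(G)-h))$. Then
$$Z=\mathbb E_\xi\big[\varphi(\xi)^s\,\mathbf e(-\xi\cdot h)\big],\qquad\text{where}\quad\varphi(\xi)=\tfrac12+\tfrac12\mathbb E_{j\in J}\,\mathbf e\big(\chi_j(A^\top\xi)_j\big).$$
Let $Z_0=\mathbb E_\xi|\varphi|^s$. If $\|\xi\|_\infty\le4^{-D}/n$, then $|\varphi|^s\ge1/2$. This event has probability at least $e^{-2DT}/2$, so $Z_0\ge e^{-T^2}$.

Except with probability $2e^{-T^4}$, we have both $\|\xi\|\le T^{11}$ and $|\mathrm{Im}\,\varphi|\le L^{-2}$. Fix such a $\xi$, and define $\delta$ as in Lemma 12. Then
$$0\le\mathrm{Re}\,\varphi=1-\mathbb E_{j\in J}\sin^2(\pi\delta_j)\le1-4\|\delta\|_J^2 .$$
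There are two cases.

- If $\mathrm{Re}\,\varphi<1-4L^{-0.2}$, then $|\varphi|^s\le\exp(-3L^{0.05})$.
- Otherwise $\|\delta\|_J\le L^{-0.1}$. By Lemma 12, the argument of $\varphi^s\mathbf e(-\xi\cdot h)$ is $O(s/L^2+L^{-0.05})$. So its real part is at least $0.9|\varphi|^s$.

It follows that $Z\ge0.9Z_0-O(e^{-T^4})\ge Z_0/2$.

Now let $|I|=i$. Considering separately whether $|\varphi|\ge1/2$, we see that $|\varphi|^{s-i}\le2^i(|\varphi|^s+2^{-s})$. Hence
$$\pi_1(G_I=H)\le(2|J|)^{-i}\,\frac{\mathbb E_\xi|\varphi|^{s-i}}Z\le|J|^{-i}\,\frac{Z_0+2^{-s}}Z\le3|J|^{-i}. \qquad ◀$$

For a symmetric function $\phi$ on $J^\ell$, let $\nu(\phi)$ be its mean. Let $\nu(\phi\mid G)$ be its mean over the tuples that begin with the entries of $G$ other than $\bot$.

▶ **Lemma 14.** *Let $\phi:J^\ell\to[0,1]$ be symmetric with $\nu(\phi)\ge e^{-8D}$. With probability at least $1-3L^{-0.2}$ over $G\sim\pi_1$,*
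$$\nu(\phi\mid G)\ge(1-L^{-0.1})\,\nu(\phi).$$

**Proof.** Suppose not, and let $\pi_2$ be $\pi_1$ conditioned on failure. By Lemma 13, $\pi_2(G_I=H)\le L^{0.2}|J|^{-|I|}$ for all $I$ and all $H\in J^I$.

Arrange some of the $\ell$ positions into $b=\lfloor\ell/s^2\rfloor\ge\sqrt L/2$ disjoint $s\times s$ arrays. Generate a random tuple as follows. Choose $G\sim\pi_2$, a uniform array, and independent uniform columns $c_1,\dots,c_s$. Write $G_l$ in position $(l,c_l)$ of the array whenever $G_l\ne\bot$. Fill all other positions uniformly from $J$. By symmetry and the choice of $\pi_2$, the mean of $\phi$ on this tuple is less than $(1-L^{-0.1})\nu(\phi)$.

The density of the tuple with respect to $\nu$ is an average $W=\frac1b\sum_iW_i$, where $W_i$ depends only on the $i$th array. Under $\nu$, the $W_i$ are independent and identically distributed, with mean 1. For independent choices $(G,c)$ and $(G',c')$,
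$$\mathbb E_\nu W_i^2=\mathbb E\big[\,|J|^{|I|}\,\mathbf 1[G_I=G'_I]\,\big],\qquad I=\{l:c_l=c'_l,\ G_l\ne\bot,\ G'_l\ne\bot\}.$$
Fix $G'$, $c$ and $c'$. Each possible set $I\subseteq\{l:c_l=c'_l\}$ contributes at most $L^{0.2}$. Averaging over the columns gives $\mathbb E_\nu W_i^2\le L^{0.2}(1+1/s)^s\le eL^{0.2}$.

By the lower tail bound in Section 2.2, $W\ge1-L^{-0.1}/2$ except with $\nu$-probability $\exp(-L^{0.1}/50)$. Hence $\mathbb E_\nu[\phi W]\ge(1-L^{-0.1})\nu(\phi)$, a contradiction. ◀

Call $G$ *good* if $\|A(G)-h\|\le T^{-7}$ and the conclusion of Lemma 14 holds for each of the $2t+1$ functions
$$\mathbf 1_X\qquad\text{and}\qquad\mathbf 1_X(F)\cdot\tfrac12\big(1\pm(A(F)_i-h_i)\big)\quad(i\le t).$$
The first condition fails with $\pi_1$-probability at most $e^{-\pi T^4}/Z$. So $G\sim\pi_1$ is good with probability $1-o(1)$.

Let $G$ be good. Then $X_G$ is nonempty, so the entries of $G$ other than $\bot$ are distinct. The link is a $\zeta$-optimal state with $\zeta=2L^{-0.1}$. Let $\mu'$ be the uniform measure on it. Divide the lower bounds for the last $2t$ functions by the upper bound (4) on $\nu(X_G)$. This gives $|A(G)_i+\mathbb E_{\mu'}A(F)_i-h_i|\le2L^{-0.1}$. Consequently, for every $i$,
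$$|\mathbb E_{\mu'}A(F)_i|\le2T^{-7},\qquad\text{and}\qquad|A(F)_i|\le2\ \text{ on }X_G. \tag{7}$$

▶ **Lemma 15.** *If $G$ is good, then $y\oplus G\in P$.*

**Proof.** Suppose that $y\oplus G$ violates an inequality with constraint vector $a$. Flipping any $F\in X_G$ produces a solution, so
$$a(F)\le-1\qquad\text{for all }F\in X_G. \tag{8}$$
We show that $a$ is a new thin direction, and that appending it to $A$ increases the potential.

Write $O=O(a)$ and $J'=J\setminus O$, and drop the subscript from $\lambda_a,u_a,\sigma_a,\psi_a$. Put $M=T^3\sigma$. Decompose $a(F)=Y+Y'$, where
$$Y=\lambda\cdot A(F)+u(F;J'),\qquad Y'=u(F;O).$$

*Step 1: $Y$ and $\psi(Y')$ have small means.* By (2), $\|\lambda\|\le\sigma$ and $\|u\|_{J'}^2\le T^3\sigma^2/L$. The vector $u$ lies in the row space of the child of type (c), which is in the tree by Lemma 8. So $\max_{j\in J'}|u_j|\le\sigma\sqrt{RT^3/L}$, and (T1) applies to $u$ on $J'$. Lemma 9, applied to the link, gives
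$$|\mathbb E_{\mu'}u(F;J')|\le\sigma\sqrt{RT^3/L}\,\big(2\sqrt{\zeta L}+40D+1\big)\le\sigma L^{-0.04}.$$
Together with (7), this gives $|\mathbb E_{\mu'}Y|\le T^{-7}M$. By (T2) and Lemma 10,
$$|\mathbb E_{\mu'}\psi(Y')|\le M/L+4M(2\zeta+6T^{-8})\le T^{-7}M.$$

*Step 2: $a(F)$ is usually close to zero.* Under $\nu$, the sum $u(F;J')$ has mean at most $\sigma$ in absolute value and variance at most $2T^3\sigma^2$. By Bernstein's inequality, it deviates from its mean by $M/2$ or more with probability at most $2e^{-T^3/20}$. Also $|\lambda\cdot A(F)|\le2\sqrt T\sigma$ on $X_G$. Hence $|Y|\le M$ except with $\mu'$-probability $e^{-T}$. Everywhere on $X_G$ we have $|Y+\psi(Y')|\le\sigma L$.

Suppose that $|Y|\le M$. Then $Y'<M$ by (8), so $\psi(Y')$ equals either $Y'$ or $-2M$. In both cases $Y+\psi(Y')\le0$. Thus
$$V=-(Y+\psi(Y'))\,\mathbf 1[\,|Y|\le M\,]$$
is nonnegative, and $\mathbb E_{\mu'}V\le3T^{-7}M$ by Step 1.

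Put $\omega=\sigma/(4T)$. By Markov's inequality, both $|Y|\le M$ and $V\le\omega$ hold with $\mu'$-probability at least $1-13T^{-3}$. On this event $\psi(Y')\ne-2M$, so $V=-a(F)$. Therefore the symmetric set
$$X'=\{F\in X_G:-\omega\le a(F)\le-1\}$$
has $\mu'(X')\ge1-13T^{-3}$. In particular $\omega\ge1$. So $\sigma>1$, and $\rho_{J'}(a/\omega)=\sigma^2/\omega^2=16T^2$.

*Step 3: a contradiction.* Apply (5) to $X'$. This gives a state on the child $(J',E,A')$ of type (c), where $A'=A+a/\omega$. By (6), its potential is at least
$$\Psi^*-O(T^{-3})+\frac{\Phi(J',A')-\Phi(J',A)-1}{T^2}.$$
Appending a row cannot decrease $\Phi$, so this state is $0.01$-optimal. Its potential is at most $\Psi^*$, so $\Phi(J',A')<\Phi(J',A)+2$.

Let $O^*$ now denote the minimizer for the new frame. By (2),
$$\Phi(J',A')\ge\Phi(J',A)+\ln\big(1+\rho_{J'\setminus O^*}(a/\omega)\big).$$
So $\rho_{J'\setminus O^*}(a/\omega)<9$. This means that there is a vector $v=a/\omega-A^\top\lambda'$ with
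$$\|\lambda'\|<3\qquad\text{and}\qquad(L/T^3)\|v\|_{J'\setminus O^*}^2<9.$$
Since $\rho_{J'}(a/\omega)=16T^2$, we also have $(L/T^3)\|v\|_{J'}^2>9T^2$. Hence $\|v\|_{J'\setminus O^*}<\|v\|_{J'}/T$.

In the new state, however, $v(F)$ varies by at most $1+3\sqrt T\le\sqrt L\,\|v\|_{J'}/T$. This contradicts Lemma 11. ◀

**Proof of Theorem 2.** We can sample from $\pi_0$ by choosing $H\in J^s$ and $z\in\{0,1\}^s$ uniformly, and setting $G_l=H_l$ if $z_l=1$ and $G_l=\bot$ otherwise. Weight the pairs $(H,z)$ by $K(G)/Z$, so that $G$ has distribution $\pi_1$.

Call a pair *bad* if $G$ is not good or $H$ has a repeated entry. Given $G$, the unused entries of $H$ are independent and uniform. So the bad pairs have total weight $o(1)+O(s^2/n)=o(1)$.

Partition the pairs into classes according to the value of $(H,A(G))$. The weight is constant on each class. For each $H$ there are at most $4^{DT}$ classes, because the rows of $A$ are multiples of constraint vectors. The classes with fewer than $2^{s-T^3}$ pairs therefore have total weight at most $4^{DT}2^{-T^3}/Z$, which is $o(1)$ by Lemma 13.

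So some class has at least $2^{s-T^3}\ge2^{s-\sqrt s}$ pairs, of which at most 1% are bad. Its tuple $H$ has distinct entries. Hence $z\mapsto y\oplus G$ is an affine bijection onto a subcube of dimension $s$. The class is cut out by $t\le\sqrt s$ linear equations, which have integer coefficients after rescaling. By Lemma 15, at least 99% of its points lie in $P$. ◀

## 6 The lower bound for Inner Product

**Proof of Theorem 1.** We first show that some quadratic form in $n$ variables is hard. Let $s$ be as in Theorem 2, and let
$$q(x)=\sum_{i<j}\gamma_{ij}x_ix_j \bmod 2,$$
with independent uniform bits $\gamma_{ij}$.

Split each set of $s$ coordinates into its lower and upper halves. The matrix of coefficients between the halves is a uniform $(s/2)\times(s/2)$ matrix over $\mathbb F_2$. Counting factorizations, it has rank at most $s/8$ with probability at most $2^{-s^2/8}$. There are at most $n^s$ sets, so we may fix a $q$ for which all these ranks exceed $s/8$.

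Consider any subcube of dimension $s$, and let $x'$ and $x''$ be the two halves of its free variables. By Cauchy–Schwarz, any complex functions $f_1,f_2$ bounded by 1 satisfy
$$\big|\mathbb E\,f_1(x')f_2(x'')(-1)^{q(x)}\big|\le2^{-s/16}.$$
In particular, $q$ takes each value on at least a quarter of $\{0,1\}^n$.

For an integer $k$ we have $\mathbf 1[k=0]=\int_0^1\mathbf e(\theta k)\,d\theta$. So the indicator function of the solutions of a system of integer linear equations is an average of such products $f_1f_2$. If the system has at least $2^{s-\sqrt s}$ solutions in the subcube, it follows that $q$ takes each value on a $1/2-o(1)$ fraction of them. By Theorem 2, $q$ is not constant on any set $P$ that satisfies the hypotheses of that theorem.

Suppose that $q$ or $1-q$ has an OR∘AND∘THR circuit of size $S\le2^{n^c}/4$. Then one of its AND gates accepts at least $2^n/(4S)\ge2^{n-n^c}$ points. This gate is a program with at most $S$ inequalities, and $q$ is constant on its solutions, which is a contradiction. The same bound holds for AND∘OR∘THR circuits, by negation.

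Finally, $q$ is obtained from $\mathrm{IP}_{\binom n2}$ by substituting $u_{ij}=\gamma_{ij}x_i$ and $v_{ij}=x_j$. This substitution does not increase the size of a circuit. So $\mathrm{I​P}_n$ requires size more than $2^{\lfloor\sqrt n\rfloor^c}/4$, which is at least $2^{n^{c/3}}$. ◀

▶ **Remark.** Theorem 2 is weaker than a switching lemma. It finds one subcube on which the program contains a simple set, and says nothing about most subcubes. For this reason we obtain neither a two-sided correlation bound nor a faster satisfiability algorithm. It would be interesting to prove such a switching lemma, and to bring Theorem 1 closer to the bound $2^{\Omega(\sqrt n)}$ that is known for disjunctions of CNFs.

## References

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.
2. L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.
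3. T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.
4. I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719, 2009.
5. J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 68, 2004.
6. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 5, 1966.
7. P. Gopalan and R. A. Servedio. Learning and lower bounds for AC⁰ with threshold gates. In *RANDOM*, 2010.
8. J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.
9. R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for AC⁰. In *SODA*, 2012.
10. S. Janson. Poisson approximation for large deviations. *Random Struct. Algorithms*, 1, 1990.
11. R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11, 1975.
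12. V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154, 2015.
13. D. M. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014.
14. D. Kush and S. Srinivasan. A faster algorithm for 0-1 integer programming from communication complexity. Manuscript.
15. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8, 1983.
16. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4, 2003.
17. E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
18. S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
19. C. Murray and R. Williams. Circuit lower bounds for nondeterministic quasi-polytime: an easy witness lemma for NP and NQP. In *STOC*, 2018.
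20. R. O'Donnell, R. A. Servedio, and L.-Y. Tan. Fooling polytopes. In *STOC*, 2019.
21. R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *FOCS*, 1997.
22. M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218, 2008.
23. T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169, 2009.
24. R. Williams. New algorithms and lower bounds for circuits with linear threshold gates. In *STOC*, 2014.
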